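# Smooth Exact Reformulation of Generalized Semi-Infinite Min-Max Problems under Calmness

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Royset converted a generalized semi-infinite min-max problem into an ordinary one under the hypothesis that the inner maximization problem is stable of degree 2. We replace this hypothesis by calmness. For data of class $C^k$, $1\le k<\infty$, with nonempty inner feasible sets in a compact host set, we construct an ordinary semi-infinite min-max problem that is $C^k$ in the minimization variables. It attains the original objective value at exactly those points where the inner problem is calm. No convexity, uniqueness, linear independence or second-order condition is needed.

Under the Mangasarian-Fromovitz condition at the inner maximizers, the stationary points of the new problem project exactly onto the Rückmann-Shapiro stationary points of the original one, and local minimizers correspond once the penalty variable is large. Under the same condition, limits of approximately stationary designs are stationary even if all auxiliary variables diverge. The construction uses a fixed snowflake embedding. We show that some such irregularity is unavoidable, and that calmness cannot be relaxed to a Hölder condition.

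## 1 Introduction

The subject of this paper is the problem

$$\mathbf P\qquad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{y\in Z(x)}\phi(x,y),\tag{1.1}$$

in which

$$Z(x)\triangleq\{y\in Y\mid f(x,y)\le0\},\qquad Y\triangleq\{y\in\mathbb R^m\mid g(y)\le 0\},\tag{1.2}$$

and $\phi$, $f$, $g$ take values in $\mathbb R$, $\mathbb R^{r_1}$, $\mathbb R^{r_2}$. Superscripts denote components, and $a_+$ is the componentwise positive part of $a$. We call the maximization in (1.1) the *inner problem* and denote its solution set by $\hat Y(x)$.

Such problems occur, for instance, in reliability-based structural design [11]. Their difficulty comes from the dependence of $Z(x)$ on $x$. One would like to replace $\mathbf P$ by an *ordinary* semi-infinite min-max problem, in which the maximum is over a fixed compact set and the maximand is continuously differentiable in the minimization variables.

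Polak and Royset [11] proposed the problem $\bar{\mathbf P}$ of minimizing

$$\bar\psi(x,\eta,\pi)\triangleq\max_{y\in Y}\Big\{\phi(x,y)-\frac1{2e^\pi}\sum_{j=1}^{r_1}\big[(e^\pi f^j(x,y)+\eta^j)_+^2-(\eta^j)^2\big]\Big\}.\tag{1.3}$$

Their main result, Theorem 3.1 of [11], assumes that the inner problem is stable of degree 2, in the sense of Rockafellar [12], at every $x$. It identifies the global minimizers of $\mathbf P$ and $\bar{\mathbf P}$. It also identifies the local minimizers of $\mathbf P$ with those local minimizers of $\bar{\mathbf P}$ that are global in $(\eta,\pi)$. Under the Mangasarian-Fromovitz condition, stationary points of $\bar{\mathbf P}$ satisfy the optimality condition of Rückmann and Shapiro [14]. The converse is proved in [11] for a unique inner maximizer that satisfies linear independence and second-order sufficient conditions. The stability hypothesis is restrictive because a single multiplier $\eta$ has to serve all inner maximizers. It can fail at the solution of a problem with one inner variable and constraints linear in that variable (see Section 4.1).

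Wang, Zhou and Xu [19] carried the approach over to other augmented Lagrangians by means of saddle point conditions, and Dolgopolik [6] gave general criteria for the existence of augmented Lagrange multipliers. Still [17] and Weber [20] obtain ordinary semi-infinite problems by changes of coordinates under linear independence. For concave inner problems, one can use optimality conditions or duality [4, 16, 18]. In particular, Hu, Toh, Wang and Xiao [8] prove equivalence of global, local and stationary points for strongly concave inner problems with convex, nondegenerate constraints.

Calmness was used by Royset, Polak and Der Kiureghian [13]. Their penalty function is nondifferentiable, so the result is a min-max-min problem, and it comes with a weaker notion of stationarity.

We show that calmness suffices for a smooth ordinary reformulation. Assume that the data are $C^k$, that $Y$ is compact, and that every $Z(x)$ is nonempty. We construct an ordinary problem $\tilde{\mathbf P}$, of class $C^k$ in the minimization variables and free of unknown parameters, with the following properties.

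- All conclusions of Theorem 3.1 of [11] hold under calmness, which is also necessary for exactness (Theorem 3.1).
- Under the Mangasarian-Fromovitz condition at the inner maximizers, local minimizers in the usual sense correspond once the penalty variable is large (Theorem 3.4). This is false for $\bar{\mathbf P}$.
- Under the same condition, approximate stationarity passes to the limit without any bound on the auxiliary variables (Theorem 3.5), and stationary points correspond in both directions (Theorem 3.6).

Several ingredients are classical. They include exact penalization [2, 3], log-sum-exp smoothing, penalization of first-order residuals [5], and the use of a smoothing parameter as a variable [9]. We also use a map that is nonconstant on a connected set of critical points. Such maps go back to Whitney [22], and their derivation from Assouad's embedding [1] is due to Hajłasz [7]. Simply substituting such a map into a smoothed penalty function would produce a stationary point over every $x$. The new part of our construction is an upper estimate of mean value type. It restores the first-order information, and it is arranged so that no other stationary points appear.

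Section 2 defines the penalty function. Section 3 contains the equivalence results, and Section 4 contains examples and two results on sharpness.

## 2 A Smooth Exact Penalty Function

**Assumption 2.1.** For some integer $k\ge1$,

(i) $\phi$, $f$ and $g$ are of class $C^k$, and

(ii) $Y$ is compact and no set $Z(x)$ is empty. □

This assumption is in force throughout Sections 2 and 3.

**Definition 2.2.** For $c\in\mathbb R^{r_1}$, let $v(x,c)\triangleq\sup\{\phi(x,y)\mid y\in Y,\ f(x,y)\le c\}$. The inner problem is *calm* at $x$ if there is a constant $C$ such that

$$v(x,c)\le\psi(x)+C\|c\|_\infty\tag{2.1}$$

for all $c$ near $0$. It is *stable of degree 2* at $x$ if, near $0$, the function $v(x,\cdot)$ has a $C^2$ majorant that agrees with it at $0$. □

Stability of degree 2 clearly implies calmness. We write $u=(x,\pi)\in\mathbb R^{n+1}$ and define $F=(F^0,\dots,F^{r_1})$, $h$ and $\omega$ by

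$$F^0(u,y)\triangleq\phi(x,y),\qquad F^j(u,y)\triangleq\phi(x,y)-e^\pi f^j(x,y)\quad(j\ge1),\tag{2.2a}$$

$$h(u,y)\triangleq\min_jF^j(u,y)=\phi(x,y)-e^\pi\|f(x,y)_+\|_\infty,\qquad \omega(u)\triangleq\max_{y\in Y}h(u,y).\tag{2.2b}$$

The next fact is well known [2].

**Lemma 2.3.** *For each $x$, $\omega(x,\pi)$ decreases to $\psi(x)$ as $\pi\to\infty$. The limit is reached at a finite $\pi$ if and only if the inner problem is calm at $x$.*

**Proof.** Monotonicity and the bound $\omega(x,\pi)\ge\psi(x)$ are clear. Let $y_\pi$ be a maximizer in (2.2b) and let $c_\pi=f(x,y_\pi)_+$. Then $e^\pi\|c_\pi\|_\infty\le\max_Y\phi(x,\cdot)-\psi(x)$. Hence $c_\pi\to0$, the accumulation points of $y_\pi$ lie in $Z(x)$, and $\omega(x,\pi)\to\psi(x)$.

Under (2.1), $\omega(x,\pi)\le\psi(x)+(C-e^\pi)\|c_\pi\|_\infty\le\psi(x)$ for large $\pi$. Conversely, $\omega(x,\pi)=\psi(x)$ gives (2.1) with $C=e^\pi$. □

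Let $b\triangleq\log(r_1+2)$. For $a\in\mathbb R^J$ with $J\le r_1+2$, and for $\epsilon>0$, put

$$M(a,\epsilon)\triangleq-\epsilon\log\Big(\frac1J\sum_je^{-a^j/\epsilon}\Big),\qquad M(a,0)\triangleq\min_ja^j.\tag{2.3a}$$

For $\epsilon>0$, the gradient $\theta=\nabla_aM$ is the probability vector proportional to $(e^{-a^j/\epsilon})_j$. Direct calculation gives $\partial_\epsilon M=\log J+\sum_j\theta^j\log\theta^j$ and $M=\theta^Ta+\epsilon\,\partial_\epsilon M$. Together with (2.3a), this yields

$$0\le\partial_\epsilon M\le b,\qquad \min_ja^j\le\theta^Ta\le M(a,\epsilon)\le\min_ja^j+b\epsilon.\tag{2.3b}$$

In particular, $M$ is Lipschitz on $\mathbb R^J\times[0,\infty)$. Its derivatives in $(a,\epsilon)$ satisfy

$$\|D^jM(a,\epsilon)\|\le C_j\,\epsilon^{1-j},\qquad j\ge1.\tag{2.3c}$$

To see this, note that $M$ is positively homogeneous, and that adding a constant to all components of $a$ adds that constant to $M$. So we may take $\epsilon=1$ and $\min_ja^j=0$. Then the sum in (2.3a) is at least $1$, and its derivatives of each order are bounded.

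Let $\Sigma_r$ be the unit simplex in $\mathbb R^{r+1}$, with components numbered from $0$, and let

$$T\triangleq\mathbb R^{n+1}\times Y\times\Sigma_{r_1}\times\Sigma_{r_2}.$$

For $t=(\xi,y,\theta,\beta)\in T$, define

$$p(t)\triangleq F_u(\xi,y)^T\theta,\qquad \ell_t(z)\triangleq h(\xi,y)+p(t)^T(z-\xi),\qquad W(t)\triangleq1+\|p(t)\|^2,\tag{2.4a}$$

$$\gamma(t)\triangleq\big[\theta^TF(\xi,y)-h(\xi,y)\big]+\Big\|\beta^0F_y(\xi,y)^T\theta-\sum_{j=1}^{r_2}\beta^j\nabla g^j(y)\Big\|+\sum_{j=1}^{r_2}\beta^j|g^j(y)|.\tag{2.4b}$$

The three terms of $\gamma$ are continuous and nonnegative. They measure the violation of the first-order conditions for maximizing $h(\xi,\cdot)$ over $Y$. Part (b) of the next lemma is a mean value inequality in the spirit of Lebourg's theorem [3], with an additional condition on function values.

**Lemma 2.4.**

(a) *Let $\epsilon>0$, let $y$ maximize $M(F(\xi,\cdot),\epsilon)$ over $Y$, and let $\theta=\nabla_aM(F(\xi,y),\epsilon)$. Then $\gamma(\xi,y,\theta,\beta)\le b\epsilon$ for some $\beta\in\Sigma_{r_2}$.*

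(b) *For all $z,u\in\mathbb R^{n+1}$, there is a $t\in T$ with $\xi\in[z,u]$, $\gamma(t)=0$, and*

$$\min\{\omega(z),\ell_t(z)\}+p(t)^T(u-z)\ge\omega(u).\tag{2.5}$$

**Proof.** (a) The Fritz John conditions supply a $\beta$ for which the last two terms of (2.4b) vanish. The first term is at most $b\epsilon$ by (2.3b).

(b) For $\epsilon>0$, let $\omega_\epsilon(\cdot)=\max_{y\in Y}M(F(\cdot,y),\epsilon)$ and $\Delta=\omega_\epsilon(u)-\omega_\epsilon(z)$. The continuous function $\lambda\mapsto\omega_\epsilon(z+\lambda(u-z))-\lambda\Delta$ has equal values at $0$ and $1$. Hence it attains its maximum over $[0,1]$ at some $\lambda>0$. Let $\xi=z+\lambda(u-z)$ and choose $t=(\xi,y,\theta,\beta)$ as in (a).

The same $\lambda$ maximizes $\lambda'\mapsto M(F(z+\lambda'(u-z),y),\epsilon)-\lambda'\Delta$ over $[0,1]$. Therefore $p(t)^T(u-z)\ge\Delta$. We also have $M(F(\xi,y),\epsilon)\ge\omega_\epsilon(z)+\lambda\Delta$. It follows that

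$$\omega_\epsilon(z)+p(t)^T(u-z)\ge\omega_\epsilon(u),\qquad M(F(\xi,y),\epsilon)+p(t)^T(u-\xi)\ge\omega_\epsilon(u).$$

As $\epsilon\to0$, the points $t$ stay in a compact set. By (2.3b), any accumulation point has the required properties. □

We next fix three maps that depend only on $n$ and $k$. The argument follows [7].

**Lemma 2.5.** *There are an integer $N$, a continuous map $\Gamma:\mathbb R^{n+1}\to\mathbb R^N$, and $C^k$ maps $\chi:\mathbb R^N\to\mathbb R^{n+1}$ and $\sigma:\mathbb R^N\to\mathbb R$ with the following properties. We have $\chi(\Gamma(u))=u$ for all $u$, the zero set of $\sigma$ is the range of $\Gamma$, and on each bounded set*

$$\|D^i\chi(w)\|\le C\,\sigma(w)^{2k},\qquad 1\le i\le k.\tag{2.6}$$

**Proof.** Let $l=k+2k(k+1)$. By Assouad's theorem [1], Euclidean space with its distance raised to any power in $(0,1)$ has a bi-Lipschitz embedding into some $\mathbb R^N$. So there is a map $\Gamma$ with

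$$C^{-1}\|u-u'\|\le\|\Gamma(u)-\Gamma(u')\|^{l+1}\le C\|u-u'\|.$$

Its range $K$ is complete, hence closed.

By Whitney's extension theorem [21], a function on $K$ whose increments are bounded by $C\|w-w'\|^{l+1}$ has a $C^l$ extension whose derivatives of orders $1,\dots,l$ vanish on $K$. Let $\chi$ be such an extension of $\Gamma^{-1}$. Taylor's formula gives $\|D^i\chi\|\le C\operatorname{dist}(\cdot,K)^{l-k}$ on bounded sets, for $1\le i\le k$.

Let $\sigma_0$ be the regularized distance to $K$ [15, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,K)$, is smooth off $K$, and satisfies $\|D^i\sigma_0\|\le C_i\operatorname{dist}(\cdot,K)^{1-i}$ there. Then $\sigma=\sigma_0^{k+1}$ is $C^k$, and (2.6) holds. □

The variable of the new problem is $\tilde x=(u,w,\tau)=(x,\pi,w,\tau)\in\mathbb R^{n+N+2}$. The following quantities are functions of $\tilde x$:

$$R\triangleq\|u-\chi(w)\|^2+\sigma(w)^2,\qquad \epsilon\triangleq e^\tau\Big(\frac R{1+R}\Big)^k,\qquad L\triangleq\frac{e^\tau}{1+e^\pi}\log^2\Big(1+\frac1R\Big),\tag{2.7a}$$

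$$z\triangleq\chi(w)+e^{-L}(u-\chi(w)),\qquad d\triangleq u-z,\qquad Q\triangleq3b\epsilon+\tau_+^{k+1}+(-\pi)_+^{k+1}.\tag{2.7b}$$

We set $e^{-L}=0$ when $R=0$, that is, on the set

$$E\triangleq\{\tilde x\mid w=\Gamma(u)\}.$$

On $E$ we have $z=u$ and $\epsilon=0$. As shown below, the derivative of $z$ nevertheless vanishes there. For $(y',t)\in Y\times T$, let

$$\Theta(\tilde x,y',t)\triangleq M\big((F(z,y'),\ell_t(z)),\epsilon\big)+p(t)^Td+W(t)\big(\|d\|^2-\|\xi-u\|^2\big)-\gamma(t)+Q.\tag{2.8a}$$

The first two terms are a smoothed version of the left side of (2.5). By (2.3b),

$$\Theta-Q\le\min\{h(z,y'),\ell_t(z)\}+b\epsilon+p(t)^Td+W(t)\big(\|d\|^2-\|\xi-u\|^2\big)-\gamma(t).\tag{2.8b}$$

It remains to make the index set compact. Let $B(u,y')\triangleq\phi(x,y')-e^\pi(1+\|f(x,y')\|^2)$, and note that $B(u,y')<\omega(u)$ for $y'\in Y$. Fix a $C^\infty$ function $\zeta$ that is the identity on $[0,\infty)$, nonpositive on $(-\infty,0]$, and zero on $(-\infty,-1]$. Put

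$$\tilde\phi\triangleq B+\zeta(\Theta-B).\tag{2.9a}$$

Identify the $\xi$-space with the open unit ball through $\xi\mapsto\xi/(1+\|\xi\|)$, and let $S$ be the resulting closure of $Y\times T$. It is the product of two copies of $Y$, a closed ball and two simplices. At the added points, let $\tilde\phi=B$. Our penalty function is

$$\tilde\psi(\tilde x)\triangleq\max_{s\in S}\tilde\phi(\tilde x,s).\tag{2.9b}$$

A maximizer in (2.9b) will be called an *active index* at $\tilde x$.

**Theorem 2.6.** *Under Assumption 2.1, the following statements are true.*

(a) *The function $\tilde\phi$ and its derivatives in $\tilde x$ up to order $k$ exist and are continuous on $\mathbb R^{n+N+2}\times S$. On $E$, the first derivatives of $z$, of $\epsilon$, and of the first term of (2.8a) vanish.*

(b) *For all $\tilde x$,*

$$\tilde\psi(\tilde x)\ge\omega(u)+Q,\quad\text{with equality if }\tilde x\in E.\tag{2.10}$$

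(c) *The active indices at $\tilde x$ are the maximizers of $\Theta(\tilde x,\cdot)$ over $Y\times T$. For each such index $s$, the functions $\tilde\phi(\cdot,s)$ and $\Theta(\cdot,s)$ agree near $\tilde x$.*

**Proof.** (a) Restrict $\tilde x$ to a bounded set. Since $p(t)^Td\le W(t)\|d\|$ and $W\ge1$, (2.8b) shows that $\Theta\to-\infty$ uniformly as $\|\xi\|\to\infty$. Thus $\tilde\phi=B$ for large $\|\xi\|$, and it suffices to treat $\Theta$ for bounded $\xi$.

As $R\to0$, the function $e^{-L}$ and all its derivatives in $(R,\pi,\tau)$ decay faster than any power of $R$. Hence $\epsilon$ and $z-\chi(w)$ are $C^\infty$ functions of $(u-\chi(w),\sigma(w),\pi,\tau)$, with derivatives of order $i\le k$ bounded by $CR^{k-i/2}$. By the chain rule and (2.6), $z$ and $\epsilon$ are $C^k$ in $\tilde x$, and

$$\|D^iz\|+\|D^i\epsilon\|+\|D^iV\|\le CR^{k-i/2},\qquad1\le i\le k,\tag{2.11a}$$

where $V=(F(z,y'),\ell_t(z),\epsilon)$.

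Only the term $M\circ V$ of (2.8a) needs further attention. Off $E$ it is $C^k$, and $\epsilon\ge R^k/C$. The chain rule, (2.3c) and (2.11a) give

$$\|D^i(M\circ V)\|\le C\sum_{j=1}^i\epsilon^{1-j}R^{jk-i/2}\le C'R^{k-i/2},\qquad1\le i\le k.\tag{2.11b}$$

At $\tilde x_0\in E$, the first derivative of $M\circ V$ exists and is zero, because $M$ is Lipschitz and $DV=0$. Suppose that $1\le i<k$ and that the $i$-th derivative exists and vanishes on $E$. Since $R\le C\|\tilde x-\tilde x_0\|^2$, (2.11b) bounds this derivative by $C\|\tilde x-\tilde x_0\|^{2k-i}$, and $2k-i\ge2$. So the next derivative also exists and vanishes on $E$. The bound (2.11b) is uniform in the index, which gives joint continuity.

(b), (c) Let $y'$ maximize $h(z,\cdot)$ over $Y$, and take $t$ from Lemma 2.4(b). Then $\|\xi-u\|\le\|d\|$, so (2.3b) and (2.5) give $\Theta(\tilde x,y',t)\ge\omega(u)+Q$. This number exceeds every value of $B(u,\cdot)$ on $Y$. Now $\tilde\phi=\Theta$ where $\Theta\ge B$, and $\tilde\phi\le B$ elsewhere. This proves (c) and the inequality in (2.10). On $E$, the reverse inequality follows from (2.8b). □

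The next lemma excludes stationary points outside $E$.

**Lemma 2.7.** *Let $(y',t)$ be active at $\tilde x$. Then*

$$\partial_\tau\tilde\phi(\tilde x,y',t)\ge b\epsilon+(k+1)\tau_+^k.\tag{2.12a}$$

*If $\tilde x\notin E$, there are also $\nu\in[0,1]$ and $t'=(z,y',\theta',\beta')\in T$ with $\gamma(t')\le b\epsilon$ and*

$$\nabla_zM\big((F(z,y'),\ell_t(z)),\epsilon\big)=\nu p(t')+(1-\nu)p(t).\tag{2.12b}$$

**Proof.** On $E$, (2.12a) is an equality by Theorem 2.6(a). Let $\tilde x\notin E$, so that $\epsilon>0$.

The function $\Theta$ depends on $y'$ only through a strictly decreasing function of $\sum_je^{-F^j(z,y')/\epsilon}$. Hence $y'$ maximizes $M(F(z,\cdot),\epsilon)$ over $Y$, and Lemma 2.4(a) supplies $t'$. Formula (2.12b) holds with $\nu$ equal to the sum of the first $r_1+1$ components of $\nabla_aM((F(z,y'),\ell_t(z)),\epsilon)$.

Write $p=p(t)$, $p'=p(t')$ and $W=W(t)$. Since $\ell_{t'}(z)=h(z,y')$ and $\|z-u\|=\|d\|$, we have

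$$\Theta(\tilde x,y',t')-Q\ge h(z,y')+p'^Td-b\epsilon.$$

On the other hand, (2.8b) gives

$$\Theta(\tilde x,y',t)-Q\le h(z,y')+b\epsilon+p^Td+W\|d\|^2.$$

As $(y',t)$ is active, we conclude that

$$(p-p')^Td\ge-2b\epsilon-W\|d\|^2.\tag{2.12c}$$

By (2.7), $\partial_\tau\epsilon=\epsilon$ and $\partial_\tau d=-\partial_\tau z=\lambda d$, where $\lambda=L/(e^L-1)\in(0,1)$. Therefore

$$\partial_\tau\Theta=\lambda\nu(p-p')^Td+2\lambda W\|d\|^2+\epsilon\,\partial_\epsilon M+3b\epsilon+(k+1)\tau_+^k.$$

Now (2.12a) follows from (2.12c) and $\partial_\epsilon M\ge0$. □

The last lemma of this section explains the choice of $L$.

**Lemma 2.8.** *Along any sequence of points $\tilde x$ on which $\tau$ is bounded above and $\epsilon\to0$,*

$$(1+e^\pi)\|d\|\to0,\qquad\nabla_u\epsilon\to0,\qquad D_uz-e^{-L}I\to0.\tag{2.13}$$

**Proof.** All three quantities vanish on $E$. Off $E$, let $\Lambda=\log(1+1/R)$ and $\kappa=e^\tau/(1+e^\pi)$, so that $L=\kappa\Lambda^2$. Since $\|u-\chi(w)\|\le\sqrt R$ and $Le^{-L}\le1-e^{-L}\le L$, we obtain from (2.7) that

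$$(1+e^\pi)\|d\|\le e^\tau\sqrt R\,\Lambda^2,\qquad\|\nabla_u\epsilon\|\le2ke^\tau\frac{\sqrt R}{(1+R)^2},$$

$$\|D_uz-e^{-L}I\|\le4\kappa\Lambda e^{-\kappa\Lambda^2}+\|d\|\le4\min\{e^{\tau/2},1/\Lambda\}+\|d\|.$$

The functions $\sqrt R\,\Lambda^2$ and $\sqrt R/(1+R)^2$ are bounded on $(0,\infty)$ and tend to $0$ with $R$. Because $\epsilon\to0$, every subsequence has a further subsequence on which $e^\tau\to0$ or $R\to0$. In either case the three bounds tend to $0$. □

## 3 Equivalence of Minimizers and Stationary Points

By Theorem 2.6(a),

$$\tilde{\mathbf P}\qquad\min_{\tilde x\in\mathbb R^{n+N+2}}\tilde\psi(\tilde x)\tag{3.1}$$

is an ordinary semi-infinite min-max problem. We write $\mathbb B(\hat x,\rho)$ for the open ball with center $\hat x$ and radius $\rho$.

**Theorem 3.1.** *Under Assumption 2.1, the following statements are true.*

(a) *For every $x$,*

$$\psi(x)=\inf_{\pi,w,\tau}\tilde\psi(x,\pi,w,\tau),\tag{3.2a}$$

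*and the infimum is attained if and only if the inner problem is calm at $x$. Thus $\mathbf P$ and $\tilde{\mathbf P}$ have the same optimal value. The $x$-components of the global minimizers of $\tilde{\mathbf P}$ are exactly the global minimizers of $\mathbf P$ at which the inner problem is calm.*

(b) *If $\hat x$ minimizes $\psi$ over $\mathbb B(\hat x,\rho)$ and the inner problem is calm at $\hat x$, then $(\hat x,\hat\pi,\Gamma(\hat x,\hat\pi),0)$ minimizes $\tilde\psi$ over $\mathbb B(\hat x,\rho)\times\mathbb R^{N+2}$ for all large $\hat\pi$.*

(c) *If $(\hat x,\hat\pi,\hat w,\hat\tau)$ minimizes $\tilde\psi$ over $\mathbb B(\hat x,\rho)\times\mathbb R^{N+2}$, then $\hat x$ minimizes $\psi$ over $\mathbb B(\hat x,\rho)$, and the inner problem is calm at $\hat x$.*

**Proof.** By (2.10),

$$\tilde\psi(\tilde x)\ge\omega(x,\pi)\ge\psi(x),\qquad\tilde\psi(x,\pi,\Gamma(x,\pi),\tau)=\omega(x,\pi)\ \text{ for }\pi\ge0\ge\tau.\tag{3.2b}$$

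Lemma 2.3 now gives (a). In (b), the stated point has value $\psi(\hat x)$ for large $\hat\pi$, while $\tilde\psi(\tilde x)\ge\psi(x)\ge\psi(\hat x)$ whenever $x\in\mathbb B(\hat x,\rho)$.

In (c), the infimum (3.2a) is attained at $\hat x$. Hence the inner problem is calm there, and the minimum value is $\psi(\hat x)$. For $x\in\mathbb B(\hat x,\rho)$, taking the infimum over $(\pi,w,\tau)$ gives $\psi(x)\ge\psi(\hat x)$. □

Theorem 3.1 of [11] is stated for continuous data, for which its reformulation need not be differentiable. In that setting Lemma 2.3, whose proof uses only continuity, already gives a continuous reformulation under calmness.

Part (a) also applies to generalized semi-infinite *constraints*. If the inner problem is calm everywhere, then $\{x\mid\psi(x)\le0\}$ is the projection of the ordinary semi-infinite feasible set $\{\tilde x\mid\tilde\phi(\tilde x,s)\le0\ \forall s\in S\}$.

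We turn to stationarity. Let

$$\partial\tilde\psi(\tilde x)\triangleq\operatorname{conv}\{\nabla_{\tilde x}\tilde\phi(\tilde x,s)\mid s\text{ is active at }\tilde x\}.\tag{3.3a}$$

A point $\tilde x$ is *stationary for* $\tilde{\mathbf P}$ if $0\in\partial\tilde\psi(\tilde x)$. This is the standard necessary condition for a local minimum [10, Section 3.1], and it is equivalent to the form used in [11].

For $y\in\hat Y(x)$, let $A(x,y)$ be the set of vectors $\alpha\ge0$ for which some $\hat\beta\ge0$ satisfies

$$\nabla_y\phi(x,y)=f_y(x,y)^T\alpha+g_y(y)^T\hat\beta,\qquad\alpha^Tf(x,y)=\hat\beta^Tg(y)=0,\tag{3.3b}$$

and let

$$G(x)\triangleq\{\nabla_x\phi(x,y)-f_x(x,y)^T\alpha\mid y\in\hat Y(x),\ \alpha\in A(x,y)\}.\tag{3.3c}$$

We call $x$ *stationary for* $\mathbf P$ if $0\in\operatorname{conv}G(x)$. This is the condition of [14], and it is condition (3.5a) of [11]. When multipliers are not unique, it can be weaker than Clarke stationarity of $\psi$ (see [8, Example 1.2]).

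**Definition 3.2.** Condition MF holds at $x$ if, for every $y\in\hat Y(x)$, some direction has a negative inner product with the $y$-gradient of every constraint $f^j$ and $g^j$ that is active at $(x,y)$. Condition $\mathrm{MF}_g$ is the same requirement for the constraints $g^j$ alone. □

Condition $\mathrm{MF}_g$ holds everywhere if, for example, the $g^j$ are convex and have a Slater point.

**Lemma 3.3.** *Let $u_i=(x_i,\pi_i)$ with $x_i\to x$. Assume that*

(i) *MF holds at $x$, or*

(ii) *$\mathrm{MF}_g$ holds at $x$ and $\{\pi_i\}$ is bounded above.*

*Let $t_i=(\xi_i,y_i,\theta_i,\beta_i)\in T$ satisfy*

$$\xi_i-u_i\to0,\qquad\gamma(t_i)\to0,\qquad\liminf_i\,[h(\xi_i,y_i)-\omega(u_i)]\ge0.\tag{3.4a}$$

*Write $\xi_i=(x_i',\pi_i')$ and $\alpha_i=e^{\pi_i'}(\theta_i^1,\dots,\theta_i^{r_1})$. Then $\{\alpha_i\}$ and $\{p(t_i)\}$ are bounded, and every accumulation point $(q,-\delta)\in\mathbb R^n\times\mathbb R$ of $\{p(t_i)\}$ has $\delta\ge0$. If $\delta=0$ and $\{\pi_i\}$ is bounded below, then $q\in G(x)$.*

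**Proof.** We first show that $\liminf_i\omega(u_i)\ge\psi(x)$. Fix $\hat y\in\hat Y(x)$. In case (ii), $h(u_i,\hat y)\to\psi(x)$. In case (i), there are points $y\in Y$ arbitrarily close to $\hat y$ with $f(x,y)<0$, and each of them satisfies $\omega(u_i)\ge\phi(x_i,y)$ for large $i$.

Put $f_i=f(x_i',y_i)$ and $\delta_i=e^{\pi_i'}\|(f_i)_+\|_\infty$. By (3.4a),

$$\liminf_i\,[\phi(x_i',y_i)-\delta_i]\ge\psi(x).\tag{3.4b}$$

So $\{\delta_i\}$ is bounded, and every accumulation point of $\{y_i\}$ that lies in $Z(x)$ belongs to $\hat Y(x)$. The first term of $\gamma(t_i)$ equals

$$\delta_i-\alpha_i^Tf_i=\theta_i^0\delta_i+\sum_{j=1}^{r_1}\alpha_i^j\big(\|(f_i)_+\|_\infty-f_i^j\big).\tag{3.4c}$$

The summands on the right are nonnegative, so each tends to $0$. Moreover, with derivatives evaluated at $(x_i',y_i)$,

$$p(t_i)=(\nabla_x\phi-f_x^T\alpha_i,\ -\alpha_i^Tf_i),\qquad F_y(\xi_i,y_i)^T\theta_i=\nabla_y\phi-f_y^T\alpha_i.\tag{3.4d}$$

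Suppose that $\|\alpha_i\|_1\to\infty$ and $y_i\to y$ along a subsequence. Then $\pi_i'\to\infty$, so we are in case (i). Since $\{\delta_i\}$ is bounded, $y\in Z(x)$, and hence $y\in\hat Y(x)$.

Divide the vector $(\beta_i^0,\beta_i^0\alpha_i,\beta_i^1,\dots,\beta_i^{r_2})$ by its 1-norm $1+\beta_i^0\|\alpha_i\|_1$, and pass to a limit. The limit is nonnegative and nonzero, and its first entry is $0$. By (3.4c) and $\gamma(t_i)\to0$, its entries vanish for all constraints inactive at $(x,y)$. The second term of (2.4b) then shows that a nontrivial nonnegative combination of active constraint gradients is zero. This contradicts MF. Thus $\{\alpha_i\}$ is bounded, and so is $\{p(t_i)\}$.

Finally, take a subsequence on which $p(t_i)\to(q,-\delta)$ and $(y_i,\alpha_i,\beta_i)\to(y,\alpha,\beta)$. By (3.4c) and (3.4d), $\delta=\lim\delta_i\ge0$. If $\delta=0$ and $\{\pi_i\}$ is bounded below, then $y\in\hat Y(x)$ and $\alpha^Tf(x,y)=0$. From $\gamma(t_i)\to0$ we obtain

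$$\beta^0\big(\nabla_y\phi(x,y)-f_y(x,y)^T\alpha\big)=\sum_{j\ge1}\beta^j\nabla g^j(y),\qquad\beta^jg^j(y)=0\quad(j\ge1).$$

Condition $\mathrm{MF}_g$ forces $\beta^0>0$. Hence $\alpha\in A(x,y)$ and $q\in G(x)$. □

We can now drop the requirement in Theorem 3.1(c) that the minimizer be global in the auxiliary variables.

**Theorem 3.4.** *Let Assumption 2.1 be satisfied and let MF hold at $\hat x$. Then the inner problem is calm at $\hat x$, and there is a $\pi^*$ with the following property. A point $(\hat x,\hat\pi,\hat w,\hat\tau)$ with $\hat\pi\ge\pi^*$ is a local minimizer of $\tilde{\mathbf P}$ if and only if $\hat w=\Gamma(\hat x,\hat\pi)$, $\hat\tau\le0$, and $\hat x$ is a local minimizer of $\mathbf P$.*

**Proof.** We claim that $\omega(x,\pi)=\psi(x)$ on $U\times[\pi^*,\infty)$ for some neighborhood $U$ of $\hat x$ and some $\pi^*\ge0$. If not, there are $x_i\to\hat x$ and $\pi_i\to\infty$ with $\omega(u_i)>\psi(x_i)$. Lemma 2.4(b), with $z=u=u_i$, gives $t_i$ such that $\xi_i=u_i$, $\gamma(t_i)=0$ and $h(u_i,y_i)=\omega(u_i)$. Then $y_i\notin Z(x_i)$, so $\theta_i^0=0$ by (3.4c). Thus $\|\alpha_i\|_1=e^{\pi_i}\to\infty$, contrary to Lemma 3.3. This proves the claim, and calmness follows from Lemma 2.3.

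The "if" part is now a consequence of (3.2b). Conversely, a local minimizer is stationary, so (2.12a) gives $\epsilon=0$ and $\hat\tau\le0$. Hence $\hat w=\Gamma(\hat x,\hat\pi)$. The map $x\mapsto(x,\hat\pi,\Gamma(x,\hat\pi),\hat\tau)$ is continuous, and its composition with $\tilde\psi$ equals $\psi$ on $U$. Therefore $\hat x$ is a local minimizer of $\mathbf P$. □

The next result shows that, under MF, the auxiliary variables cannot produce a false limit by escaping to infinity.

**Theorem 3.5.** *Let Assumption 2.1 be satisfied, and let $\tilde x_i=(x_i,\pi_i,w_i,\tau_i)$ be any sequence with*

$$x_i\to x,\qquad\operatorname{dist}\big(0,\partial\tilde\psi(\tilde x_i)\big)\to0.\tag{3.5a}$$

*If MF holds at $x$, then $x$ is stationary for $\mathbf P$. The same is true under $\mathrm{MF}_g$ if $\{\pi_i\}$ is bounded above.*

**Proof.** By (2.12a), $\epsilon_i\to0$ and $(\tau_i)_+\to0$. Hence (2.13) holds. Let $(y_i',t_i)$ be any active index at $\tilde x_i$. Take $t_i'$ and $\nu_i$ from Lemma 2.7, with $t_i'=t_i$ and $\nu_i=0$ if $\tilde x_i\in E$. Write $p_i=p(t_i)$, $p_i'=p(t_i')$ and $W_i=W(t_i)$.

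We first verify (3.4a) for $t_i$ and $t_i'$. For $\|\xi-u_i\|\le1$ and $y\in Y$ we have $\|F_u(\xi,y)\|\le C(1+e^{\pi_i})$. So (2.13) gives $h(z_i,y_i')\le\omega(u_i)+o(1)$. By (2.8b) and (2.10),

$$\omega(u_i)+\gamma(t_i)+W_i\|\xi_i-u_i\|^2\le\min\{h(z_i,y_i'),\ell_{t_i}(z_i)\}+b\epsilon_i+p_i^Td_i+W_i\|d_i\|^2.\tag{3.5b}$$

Subtracting $\omega(u_i)$ and dividing by $W_i$, we find that $\|\xi_i-u_i\|^2\le\|d_i\|+\|d_i\|^2+o(1)\to0$. Consequently $W_i\le C(1+e^{\pi_i})^2$, and (2.13) shows that the last two terms of (3.5b) tend to $0$.

A second use of (3.5b) now gives $\gamma(t_i)\to0$ and $W_i\|\xi_i-u_i\|^2\to0$. It also shows that both $h(z_i,y_i')$ and $\ell_{t_i}(z_i)$ are at least $\omega(u_i)-o(1)$. Furthermore,

$$|\ell_{t_i}(z_i)-h(\xi_i,y_i)|\le\sqrt{W_i}\,\big(\|d_i\|+\|\xi_i-u_i\|\big)\to0.$$

Thus $t_i$ and $t_i'$ both satisfy (3.4a). By Lemma 3.3, $p_i$, $p_i'$ and $W_i$ are bounded.

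Next we compute the gradient. Let $\mathbf e$ be the last unit vector of $\mathbb R^{n+1}$. Off $E$, (2.8a) and (2.12b) give

$$\nabla_u\Theta=p+\nu(D_uz)^T(p'-p)+2W\big[(I-D_uz)^Td+\xi-u\big]+(\partial_\epsilon M+3b)\nabla_u\epsilon-(k+1)(-\pi)_+^k\mathbf e.\tag{3.5c}$$

On $E$, the same formula holds with the terms containing $D_uz$ or $\nabla_u\epsilon$ deleted. Put $\lambda_i=\nu_ie^{-L_i}\in[0,1]$. Then (2.13) yields

$$\nabla_u\tilde\phi(\tilde x_i,y_i',t_i)=(1-\lambda_i)p_i+\lambda_ip_i'-(k+1)(-\pi_i)_+^k\mathbf e+o(1).\tag{3.5d}$$

By Carathéodory's theorem, each element of $\partial\tilde\psi(\tilde x_i)$ is a convex combination of $n+N+3$ active gradients. So (3.5a) and (3.5d) provide a fixed number of sequences $\{t_{ij}\}_i$ satisfying (3.4a), and convex weights $\mu_i^j$, such that

$$\sum_j\mu_i^j\,p(t_{ij})-(k+1)(-\pi_i)_+^k\mathbf e\to0.$$

The sum is bounded, and therefore $\{\pi_i\}$ is bounded below. Pass to a subsequence on which $\mu_i^j\to\mu^j$ and $p(t_{ij})\to(q_j,-\delta_j)$. Then $\sum_j\mu^jq_j=0$ and $\sum_j\mu^j\delta_j\le0$. By Lemma 3.3, $\mu^j>0$ implies $\delta_j=0$ and $q_j\in G(x)$. Hence $0\in\operatorname{conv}G(x)$. □

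The last result of this section is the counterpart of Theorems 3.6 and 3.7 of [11]. It needs none of the uniqueness, second-order and linear independence hypotheses of the latter.

**Theorem 3.6.** *Let Assumption 2.1 be satisfied and let $\mathrm{MF}_g$ hold at $x$. Then $x$ is the first component of a stationary point of $\tilde{\mathbf P}$ if and only if $x$ is stationary for $\mathbf P$ and the inner problem is calm at $x$. Under MF, the calmness condition is automatic.*

**Proof.** Let $\tilde x\in E$ and $\tau\le0$. By (2.8a) and (2.10), the active indices are those with

$$\xi=u,\qquad\gamma(t)=0,\qquad h(u,y)=h(u,y')=\omega(u).\tag{3.6a}$$

Put $\alpha=e^\pi(\theta^1,\dots,\theta^{r_1})$. By Theorem 2.6(a), (3.4c) and (3.4d), the gradient at such an index is

$$\nabla_{\tilde x}\tilde\phi=\big(\nabla_x\phi(x,y)-f_x(x,y)^T\alpha,\ \ -e^\pi\|f(x,y)_+\|_\infty-(k+1)(-\pi)_+^k,\ \ 0,\ \ 0\big).\tag{3.6b}$$

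Suppose that $\tilde x$ is stationary. Theorem 3.5, applied to a constant sequence, shows that $x$ is stationary for $\mathbf P$. By (2.12a), $\tilde x\in E$ and $\tau\le0$. The second entry of (3.6b) is never positive, so it vanishes at some active index. For that index, $y\in Z(x)$ and $\omega(u)=\phi(x,y)\le\psi(x)$. Calmness follows from Lemma 2.3.

Conversely, assume calmness, and let

$$0=\sum_j\mu^j\big[\nabla_x\phi(x,y_j)-f_x(x,y_j)^T\alpha_j\big]$$

be a finite convex combination in which $y_j\in\hat Y(x)$ and $(\alpha_j,\hat\beta_j)$ satisfies (3.3b). Choose $\pi\ge0$ with $\omega(x,\pi)=\psi(x)$ and $e^\pi\ge\max_j\|\alpha_j\|_1$, and let $\tilde x=(u,\Gamma(u),0)$. Set

$$\theta_j=(1-e^{-\pi}\|\alpha_j\|_1,\ e^{-\pi}\alpha_j),\qquad\beta_j=(1,\hat\beta_j)/(1+\|\hat\beta_j\|_1).$$

The indices $(y_j,(u,y_j,\theta_j,\beta_j))$ satisfy (3.6a). By (3.6b), the combination of their gradients with weights $\mu^j$ is zero. The final assertion is contained in Theorem 3.4. □

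## 4 Examples and Sharpness

In the first two examples, $n=m=1$ and $g(y)=y^2-4$. The constraints are convex in $y$ and have a Slater point, so MF holds at every $x$.

### 4.1 Example 1

Let

$$\phi(x,y)=y^2+xy,\qquad f(x,y)=(y-1-x^2,\ -y-1-x^2).\tag{4.1}$$

With $a(x)=\min\{2,1+x^2\}$ we have $\psi(x)=a(x)^2+|x|a(x)$. The unique solution is $x=0$, with value $1$. There the inner maximizers are $1$ and $-1$, with the unique multipliers $(2,0)$ and $(0,2)$.

For small $\lambda$, $v(0,(\lambda,-\lambda))=(1+|\lambda|)^2$. Hence the inner problem is not stable of degree 2 at $0$. By Theorems 2.2 and 2.4 of [11], $\bar\psi>1$ everywhere, although $\bar\psi(0,0,\pi)\to1$ as $\pi\to\infty$. So $\bar{\mathbf P}$ has no solution. By Theorems 3.1 and 3.4, $\tilde{\mathbf P}$ has solutions, and all of them have $x=0$.

### 4.2 Example 2

Let

$$\phi(x,y)=y,\qquad f(x,y)=(y-\sin^2x,\ y+\sin^2x).\tag{4.2}$$

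Then $\psi(x)=-\sin^2x$ has a strict local maximum at $0$. Since $v(x,c)\le\psi(x)+c^2$, where $c^2$ is the second component of $c$, the inner problem is stable of degree 2 everywhere.

Taking $y=0$ in (1.3) gives

$$\bar\psi(x,\eta,\pi)\ge(\eta^1-\eta^2)\sin^2x-e^\pi\sin^4x.$$

The inequality $(1+\lambda)_+^2\ge1+2\lambda$ gives $\bar\psi(0,(1,0),\pi)\le0$. Thus $(0,(1,0),\pi)$ is a local minimizer of $\bar{\mathbf P}$ for every $\pi$. The analogue of Theorem 3.4 for $\bar{\mathbf P}$ is therefore false, even under the hypotheses of [11].

One can also add the objectives of Examples 1 and 2, using separate inner variables. The unique solution is again $x=0$, and MF holds. At this solution the inner problem is not concave, linear independence fails at both maximizers, and the maximizers have no common multiplier. All results of Section 3 still apply.

### 4.3 Limits on Any Reformulation

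We first show that calmness cannot be weakened to a Hölder condition, whatever locally Lipschitz majorant is used.

**Proposition 4.1.** *For each $\lambda\in(0,1)$, there is a problem $\mathbf P$ that satisfies Assumption 2.1 with $k=1$, has a solution, and satisfies $v(x,c)\le\psi(x)+|c|^\lambda$ for all $x$ and $c$, but for which no locally Lipschitz function $\Psi(x,w)\ge\psi(x)$ attains the value $\min\psi$.*

**Proof.** Choose $a\in(1,1/\lambda)$, and let $Y=[-1,1]$, $\phi(x,y)=y$ and $f(x,y)=|y|^{1/\lambda}-|x|^a$. Then $\psi(x)=\min\{1,|x|^{a\lambda}\}$. The bound on $v$ follows from subadditivity of the $\lambda$-th power. If $\Psi(\hat x,\hat w)=0$, then $\hat x=0$ and $|x|^{a\lambda}\le\Psi(x,\hat w)\le C|x|$ near $0$. This is impossible, because $a\lambda<1$. □

The map $\Gamma$ of Lemma 2.5 is nowhere differentiable. Such behavior cannot be avoided, even under MF.

**Proposition 4.2.** *For each $k\ge1$, there is a problem $\mathbf P$ with $n=r_1=1$ that satisfies Assumption 2.1, satisfies MF at every $x$, and has the following property. Let $\Psi(x,w)=\max_{s\in S'}\Phi(x,w,s)$, where $w$ ranges over a Euclidean space, $S'$ is compact, and $\Phi$ and $\nabla_{(x,w)}\Phi$ are continuous. If*

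$$\psi(x)=\min_w\Psi(x,w)=\Psi(x,w(x))\qquad\text{for all }x\in(0,1),\tag{4.3}$$

*then $w(\cdot)$ is nondifferentiable at almost every point of $(0,1)$.*

**Proof.** Take a measurable subset of $\mathbb R$ such that both the set and its complement meet every open interval in positive measure. Let $\psi_0$ be a primitive of its indicator function. Then $\psi_0$ is nondecreasing and 1-Lipschitz. Its derivative is $0$ or $1$ almost everywhere, and it takes each of these values on a dense set.

Apply the proof of Lemma 2.5 with $\mathbb R$ in place of $\mathbb R^{n+1}$. The same argument gives a $C^l$ extension $\phi_0$ of $\psi_0\circ\Gamma^{-1}$ whose derivatives of orders $1,\dots,l$ vanish on $K$. Let $Y_0$ be a closed ball containing $\Gamma([0,1])$. By Taylor's formula at a nearest point of $K$,

$$|\phi_0-\psi_0\circ\chi|\le C\operatorname{dist}(\cdot,K)^l\le C_0\sigma^2\quad\text{on }Y_0.$$

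Let $\iota$ be a bounded smooth function with $\iota(x)=x$ on $[0,1]$, and let $\bar\lambda>\max_{Y_0}|\chi|+\sup|\iota|$. For $y=(y_0,\lambda)\in Y=Y_0\times[-\bar\lambda,0]$, put

$$\phi(x,y)=\phi_0(y_0)-C_0\sigma(y_0)^2+\lambda,\qquad f(x,y)=\lambda+\chi(y_0)-\iota(x).\tag{4.4}$$

Describe $Y$ by one quadratic and two linear inequalities. Since $f<0$ when $\lambda=-\bar\lambda$, Assumption 2.1 holds. For MF, take a direction that moves $y_0$ slightly toward the center of $Y_0$, with $\lambda$-component $-1$ if $\lambda>-\bar\lambda$ and $+1$ otherwise. For $x\in[0,1]$ and $y\in Z(x)$,

$$\phi(x,y)\le\psi_0(\chi(y_0))+\min\{0,x-\chi(y_0)\}\le\psi_0(x),$$

with equality at $y=(\Gamma(x),0)$. So $\psi=\psi_0$ on $[0,1]$.

Suppose that $w(\cdot)$ is differentiable at a point $x\in(0,1)$ where $\psi'(x)\in\{0,1\}$. Choose $x_i\to x$ with $\psi'(x_i)=1-\psi'(x)$, from the right if $\psi'(x)=1$ and from the left otherwise. The vectors $\Delta_i=(x-x_i,\,w(x)-w(x_i))$ satisfy $\|\Delta_i\|=O(|x-x_i|)$.

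By (4.3), $\Psi-\psi$ has a local minimum at $(x_i,w(x_i))$. So the directional derivative of $\Psi$ there along $\Delta_i$ is at least $\psi'(x_i)(x-x_i)$. By Danskin's formula [10], this derivative equals $\nabla_{(x,w)}\Phi(x_i,w(x_i),s_i)^T\Delta_i$ for some maximizing index $s_i$. Uniform continuity of the gradient on compact sets gives

$$\psi(x)\ge\Phi(x,w(x),s_i)\ge\psi(x_i)+\psi'(x_i)(x-x_i)-o(|x-x_i|).$$

Hence $(\psi'(x)-\psi'(x_i))(x-x_i)\ge-o(|x-x_i|)$. The left side equals $-|x-x_i|$, which is a contradiction. □

## 5 Conclusions

For $C^k$ data, a compact set $Y$ and nonempty inner feasible sets, calmness suffices to convert a generalized semi-infinite min-max problem into an ordinary one that is $C^k$ in the minimization variables. It is also necessary for our reformulation to be exact. Under the Mangasarian-Fromovitz condition at the inner maximizers, the reformulation preserves stationary points in both directions, and it preserves local minimizers for large values of the penalty variable. Under the same condition, approximately stationary sequences have only stationary limits in $x$.

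These results are structural. The new index set is larger than $Y$, the function $\tilde\phi$ is only shown to be continuous in the index, and the maps $\chi$ and $\sigma$ come from an extension theorem and a regularized distance. We make no claim about numerical efficiency.

## References

[1] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, Vol. 111, pp. 429-448, 1983.

[2] J. V. Burke, "Calmness and exact penalization," *SIAM J. Control and Optimization*, Vol. 29, pp. 493-497, 1991.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] M. Diehl, B. Houska, O. Stein and P. Steuermann, "A lifting method for generalized semi-infinite programs based on lower level Wolfe duality," *Computational Optimization and Applications*, Vol. 54, pp. 189-210, 2013.

[5] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control and Optimization*, Vol. 17, pp. 618-628, 1979.

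[6] M. V. Dolgopolik, "Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle," *Mathematical Programming*, Vol. 166, pp. 297-326, 2017.

[7] P. Hajłasz, "Whitney's example by way of Assouad's embedding," *Proc. Amer. Math. Soc.*, Vol. 131, pp. 3463-3467, 2003.

[8] X. Hu, K.-C. Toh, S. Wang and N. Xiao, "A minimization approach for minimax optimization with coupled constraints," arXiv:2408.17213, 2024.

[9] W. Huyer and A. Neumaier, "A new exact penalty function," *SIAM J. Optimization*, Vol. 13, pp. 1141-1158, 2003.

[10] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

[11] E. Polak and J. O. Royset, "On the use of augmented Lagrangians in the solution of generalized semi-infinite min-max problems," *Computational Optimization and Applications*, Vol. 31, pp. 173-192, 2005.

[12] R. T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control*, Vol. 12, pp. 268-285, 1974.

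[13] J. O. Royset, E. Polak and A. Der Kiureghian, "Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems," *SIAM J. Optimization*, Vol. 14, pp. 1-34, 2003.

[14] J.-J. Rückmann and A. Shapiro, "First-order optimality conditions in generalized semi-infinite programming," *J. Optimization Theory and Applications*, Vol. 101, pp. 677-691, 1999.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[16] O. Stein, *Bi-Level Strategies in Semi-Infinite Programming*, Kluwer, Boston, 2003.

[17] G. Still, "Generalized semi-infinite programming: theory and methods," *European J. Operational Research*, Vol. 119, pp. 301-313, 1999.

[18] I. Tsaknakis, M. Hong and S. Zhang, "Minimax problems with coupled linear constraints: computational complexity, duality and solution methods," arXiv:2110.11210, 2021.

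[19] C. Wang, J. Zhou and X. Xu, "Saddle points theory of two classes of augmented Lagrangians and its applications to generalized semi-infinite programming," *Applied Mathematics and Optimization*, Vol. 59, pp. 413-434, 2009.

[20] G.-W. Weber, "Generalized semi-infinite optimization: on some foundations," *Vychislitel'nye Tekhnologii*, Vol. 4, pp. 41-61, 1999.

[21] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, Vol. 36, pp. 63-89, 1934.

[22] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, Vol. 1, pp. 514-517, 1935.
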